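\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algthm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}
\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\dd{\,{\mathrm d}}
\def\sA{{\mathsf A}}
\def\sB{{\mathsf B}}
\def\sC{{\mathsf C}}
\def\sD{{\mathsf D}}
\def\sF{{\mathsf F}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cU{{\mathcal U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Adaptive input design for stable LTI systems when the optimal experiment may be singular}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input that best reveals a property of a system depends on the unknown system, and it may fail to identify the full model. Huang, Hjalmarsson and Gerencs\'er showed that an adaptive experiment is asymptotically as accurate as the optimal one. They require, among other things, a nonsingular optimal information matrix and a prediction error criterion with a single stationary point. We give a recursive scheme of fixed dimension that needs neither condition. It applies to stable, inversely stable, identifiable single-input single-output systems of known orders, with independent noise having bounded moments of all orders. For any twice continuously differentiable function of the parameters, its normalized mean square error after $n$ samples is within $O(n^{-1/3})$ of the optimum over all open-loop spectra of given power. The exponent cannot be improved in general. For scalar plant properties of Gaussian Box--Jenkins systems with a singular optimal experiment, and under a smoothness and a curvature condition, every causal experiment and estimator has a local minimax excess of order at least $n^{-1/3}$. The conditions hold for the peak gain of output error systems with at least four parameters and a single nondegenerate interior peak.
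\end{abstract}

\section{Introduction}

Plant experiments are expensive, and a well chosen input shortens them. A model is usually wanted for a specific purpose, so that only some function $J(\theta)$ of its parameters has to be accurate \cite{Hj09}. The best input for estimating $J$ depends on the true parameter $\theta^*$. Adaptive input design retunes the input as the estimates improve. Its benchmark is an oracle that designs the input from $\theta^*$.

The benchmark was shown to be attainable for ARX systems in \cite{GHM}. Huang, Hjalmarsson and Gerencs\'er \cite[Theorem 5.1]{HHG} extended this to the general family of single-input single-output linear time-invariant (LTI) models. Their recursive estimate has an error of order $n^{-1/2}$ in every moment and is asymptotically normal with the covariance of the oracle.

Their theorem rests on several hypotheses. The prediction error criterion must have a single stationary point, a condition that the authors suggest should be relaxed. The predictors must be jointly stable on a known compact set. The initial estimate must satisfy conditions on an associated differential equation, and the design problem must be uniquely solvable for every model. Moreover, the oracle is confined to a finite-dimensional family of rational spectra, which makes its information matrix nonsingular.

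The last restriction matters. The best input for estimating the peak gain of a system in white noise is one sinusoid at the peak frequency. Its information matrix has rank at most two, whatever the model order, and it does not reveal where the peak is. We call such an experiment \emph{singular}. Three questions arise.
\begin{itemize}
\item[(i)] Can a recursive scheme match the oracle if the system is only known to be stable, inversely stable and identifiable?
\item[(ii)] Can it do so when the oracle may use any spectrum, including a singular one?
\item[(iii)] How fast can the gap to the oracle close?
\end{itemize}

Later work on active identification gives finite-time guarantees for systems with measured state \cite{WJ,WSJ,IP}. The bounds in \cite{WSJ,IP} are optimal up to constant factors. Ito and Proutiere \cite{IP} use an initial phase of length $n^{2/3}$, which leaves a remainder of that order in their upper bound on the sample complexity. Local minima can be avoided off-line, for sufficiently exciting data, by multistep least squares \cite{GRH,Mu}. In static regression, singular designs are known to be delicate. Least squares can behave irregularly when the design approaches a singular one \cite{PP}, and Pronzato \cite{Pr} explains why singular optimal designs have to be regularized in nonlinear models. The leading order of the error has been studied for the peak gain in \cite{TBR}, and for the maximum of a regression function under two-stage sampling in \cite{BGZ}. We are not aware of an earlier lower bound for (iii) in the singular case.

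We answer (i) and (ii) affirmatively. Theorem~\ref{thm:sdp} recovers the conclusions of \cite{HHG} on the estimate and the signals without the hypotheses on stationary points, joint stability and initialization, and it constrains the design problem only at the true system. Theorem~\ref{thm:opt} reaches the optimum over all open-loop spectra of given power, with a remainder $O(n^{-1/3})$. The optimal spectrum need not be unique, continuous in the parameters, or nonsingular. Theorem~\ref{thm:lower} shows that, for a class of singular Gaussian problems, no scheme has a remainder of smaller order, even with feedback. Our algorithm differs from the one in \cite{HHG}, and we make no new claim about the latter.

Several ingredients are borrowed. Averaging one-step corrections computed at past estimates is the online one-step method of van der Laan and Lendle \cite{vdLL}, which was used with non-unique optimal rules in \cite{LvdL}. The duality for singular designs is classical \cite{Puk}. The lower bound starts from the identity behind the van Trees inequality \cite{GL}. We keep the term that this inequality discards and bound it by a three-point version of Le Cam's testing argument.

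Section~\ref{sec:sys} describes the system and the input, and Section~\ref{sec:pe} the algorithm. Section~\ref{sec:conv} analyzes it for a general design rule. Section~\ref{sec:aid} treats optimal designs and the lower bound, and Section~\ref{sec:peak} the peak gain. Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\noindent{\it Notation}: We write $x_n=O_M(t_n)$ if $\sup_n\EE|x_n/t_n|^j<\infty$ for every $j\ge1$. By the Borel--Cantelli lemma, $x_n=O_M(n^{-\epsilon})$ with $\epsilon>0$ implies $x_n\to0$ almost surely (a.s.). The relation $x\lesssim y$ means $x\le cy$ with a constant $c$ that does not depend on time or on the data. The pseudoinverse of $R$ is $R^+$. We put $\partial_vf=v^T\nabla f$ and $\partial_v^2f=v^T(\nabla^2f)v$, with derivatives taken in $\theta$. A spectrum is a finite measure $\mu$ on $[0,\pi]$, with covariances $\int\cos(j\omega)\dd\mu$. Unit white noise has spectrum $\mu_w=\mathrm d\omega/\pi$. In integrals and maxima, transfer functions are evaluated at $e^{i\omega}$.

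\section{LTI system and input signal}\label{sec:sys}

The model structure is that of \cite{HHG,Lj}:
\begin{equation}\label{model}
y_t=G(q,\theta)u_t+H(q,\theta)e_t,\qquad G=\frac{B}{AF},\quad H=\frac{C}{AD}.
\end{equation}
Here $A,B,C,D,F$ are polynomials in the delay $q^{-1}$ of known orders $p_a,p_b,p_c,p_d,p_f$. The constant term is zero for $B$ and one for the others, and $\theta\in\RR^p$ collects the remaining coefficients. Write $\sA(z)=z^{p_a}A(z)$, and similarly $\sB,\sC,\sD,\sF$. Let $\Theta$ be the open set on which $\sA,\sC,\sD,\sF$ have all zeros inside the unit circle. With $\sigma^2$ the noise variance, put $\beta=(\theta,\sigma^2)$. Asterisks mark true values.

\begin{assumption}\label{as:stable}
The data obey \eqref{model} with $\theta^*\in\Theta$, and all signals vanish for $t\le0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $e_t$, $t\ge1$, are independent with mean zero and unknown variance $\sigma^{*2}>0$, and $e_t=O_M(1)$.
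\end{assumption}

\begin{assumption}\label{as:id}
None of the tuples $(\sA^*,\sB^*,\sC^*)$, $(\sB^*,\sF^*)$, $(\sC^*,\sD^*)$ has a common zero. The same holds for $(\sF^*,\sD^*)$ if $p_a\ge1$, for $(\sA^*,\sB^*)$ if $p_d\ge1$, and for $(\sA^*,\sC^*)$ if $p_f\ge1$.
\end{assumption}

Assumption~\ref{as:id} is the usual identifiability condition \cite[Theorem 4.1]{Lj}, also imposed in \cite{HHG}. The quantity of interest is a Borel function $J:\Theta\to\RR^{p_J}$ that is $C^2$ near $\theta^*$. Its Jacobian is $L(\theta)$, and $J^*=J(\theta^*)$. The setting of \cite{HHG} is $J(\theta)=\theta$.

Inputs are generated by
\begin{equation}\label{gen}
u_t=\sum_{j=1}^{\ell}\sqrt{2\alpha_j}\cos(\omega_jt+\phi_j)+G_u(q)s_t .
\end{equation}
The $s_t$ are fair random signs and the phases are uniform on $[0,2\pi]$. All variables drawn by the experimenter are independent of each other and of the noise. The number $\ell$, the stable denominator of $G_u$, the order of its numerator and an upper limit on the power are fixed in advance. Hence $u_t$ is uniformly bounded. We identify the adjustable parameters of \eqref{gen} with its spectrum $\sum_j\alpha_j\delta_{\omega_j}+|G_u|^2\mu_w$.

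\section{Prediction error estimation}\label{sec:pe}

Put $\Gamma_u=H^{-1}\nabla G$ and $\Gamma_e=H^{-1}\nabla H$. Both are strictly causal. The prediction error at $\theta$ and its negative gradient are
\begin{equation}\label{pe}
\varepsilon_t=H^{-1}(y_t-Gu_t),\qquad \psi_t=\Gamma_uu_t+\Gamma_e\varepsilon_t .
\end{equation}
Up to the factor $\sigma^{-2}$, the information matrix of an open-loop experiment with spectrum $\mu$ is
\[
R(\beta,\mu)=\int\re(\Gamma_u\bar\Gamma_u^T)\dd\mu+\sigma^2\int\re(\Gamma_e\bar\Gamma_e^T)\dd\mu_w .
\]

A \emph{design rule} is a Borel map that assigns to each $\beta$ a spectrum $\mu_\beta$ of the form \eqref{gen} and a gain $K_\beta\in\RR^{p_J\times p}$.

\begin{assumption}\label{as:rule}
On a neighborhood of $\beta^*$, the gain $K_\beta$ is bounded and $K_\beta R(\beta,\mu_\beta)=L(\theta)$.
\end{assumption}

With $R=R(\beta,\mu_\beta)$, define
\[
P(\beta)=\sigma^2K_\beta RK_\beta^T=\sigma^2LR^+L^T,\qquad P^*=P(\beta^*).
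\]
The matrix $P^*$ is the oracle benchmark. It is the normalized asymptotic Cram\'er--Rao bound for $J$ under Gaussian noise. If $R>0$, it is also the asymptotic covariance of the off-line prediction error estimate \cite{Lj}.

For $\beta$ near $\beta^*$, the mean of $\psi_t\varepsilon_t$ is $R(\theta^*-\theta)$ to first order. Thus $J(\theta)+K_\beta\psi_t\varepsilon_t$ has mean $J^*$ up to second-order terms, and no inverse of $R$ is involved. A rough estimate of $\beta^*$ is therefore enough. We obtain it from short probing periods. Let
\[
Y_t=y_t\,[\,u_{t-1}\ \cdots\ u_{t-p}\ \ y_t\ \cdots\ y_{t-3p}\,]^T,
\]
and let $\kappa^*$ be the steady-state mean of $Y_t$ under unit white input.

\begin{lemma}\label{lem:pilot}
There are Borel maps $\Pi_m:\RR^{4p+1}\to\Theta\times(0,\infty)$, $m\ge1$, depending only on the model orders, such that under Assumptions \ref{as:stable}--\ref{as:id}
\begin{equation}\label{pilot}
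|\Pi_m(\kappa)-\beta^*|\lesssim|\kappa-\kappa^*|+m^{-1/2}\qquad\text{for all }\kappa,\ m.
\end{equation}
The constant is locally uniform in $\beta^*$. For $\kappa$ in a bounded set, evaluating $\Pi_m$ takes $O(m^{3/4})$ operations and a fixed number of registers. Furthermore, $R(\beta^*,\mu)>0$ if $\mu$ has an almost everywhere positive density.
\end{lemma}

{\it Proof:} See Appendix A.

Epoch $k\ge0$ consists of the times $N_k\le t<2N_k$, where $N_k=2^k$. Its first $m_k=\lfloor N_k^{2/3}\rfloor$ times form the set $I_k$, and the others form $T_k$. Let $\nu_n$ be the number of times $t\le n$ in $\bigcup_kT_k$. Then $\nu_n=n-O(n^{2/3})$.

\begin{algthm}\label{alg}
Set $J_0=0$. In each epoch $k$, proceed as follows.
\begin{itemize}
\item[1)] {\it Probing.} For $t\in I_k$, apply $u_t=s_t$ and keep $J_t=J_{t-1}$. With $U_k$ uniform on $[-1,1]^{4p+1}$, form
\[
\kappa_k=m_k^{-1}\sum_{t\in I_k}Y_t+m_k^{-1/2}U_k .
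\]
\item[2)] {\it Design update.} Put $\beta_k=(\vartheta_k,\sigma_k^2)=\Pi_{m_k}(\kappa_k)$ and $K_k=K_{\beta_k}$. Move each line of $\mu_{\beta_k}$ to a nearest frequency $\pi(j-\frac12)/Q_k$, $1\le j\le Q_k=\lceil N_k^{1/2}\rceil$. Merge coinciding lines by adding their powers. Call the result $\mu_k$.
\item[3)] {\it Measurement.} For $t\in T_k$, apply \eqref{gen} with spectrum $\mu_k$ and new phases, and compute \eqref{pe} at $\vartheta_k$. These filters start from rest. The plant is not reset.
\item[4)] {\it Estimate update.} For $t\in T_k$, set
\[
\chi_t=J(\vartheta_k)+K_k\psi_t\varepsilon_t,\qquad J_t=J_{t-1}+(\chi_t-J_{t-1})/\nu_t .
\]
As a safeguard, use $\chi_t=0$ if $|\vartheta_k|+|J(\vartheta_k)|+|K_k|>N_k$, or if $\sA\sC\sD\sF$ at $\vartheta_k$ has a zero of modulus above $1-1/N_k$.
\end{itemize}
\end{algthm}

\begin{remark}
The algorithm stores a fixed number of real variables. Up to time $n$ it evaluates $J$ and the design rule $O(\log n)$ times, and otherwise uses $O(n)$ operations a.s. The constants of the search in Appendix A grow quickly with $p$, and any map satisfying \eqref{pilot} may replace it. The dither $U_k$ makes the rule behave like a smooth one on average. It is needed only for the remainder estimate.
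\end{remark}

\section{Convergence and accuracy analysis}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Under Assumptions \ref{as:stable}--\ref{as:rule}, Algorithm~\ref{alg} has the following properties.
\begin{itemize}
\item[(a)] $J_n-J^*=O_M(n^{-1/2})$, and so $J_n\to J^*$ a.s.
\item[(b)] Suppose that $\mu_\beta$ is weakly continuous at $\beta^*$. Let $x,x'$ be obtained from $(u,e)$ by fixed stable rational filters. Then $n^{-1}\sum_{t\le n}x_tx_t'$ converges a.s.\ to the corresponding steady-state covariance under the spectrum $\mu_{\beta^*}$.
\end{itemize}
\end{theorem}

{\it Proof:} See Appendix B.

The accuracy depends on the regularity of $P$ only, and not on that of the rule itself.

\begin{theorem}\label{thm:acc}
Let Assumptions \ref{as:stable}--\ref{as:rule} hold.
\begin{itemize}
\item[(a)] If $P$ is continuous at $\beta^*$, then $\sqrt n\,(J_n-J^*)\to\mathcal N(0,P^*)$ in law and with all moments.
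\item[(b)] If $\tr P$ is Lipschitz near $\beta^*$, then
\[
n\,\EE|J_n-J^*|^2=\tr P^*+O(n^{-1/3}).
\]
For a fixed noise law, the remainder is uniform over true parameters in a neighborhood of $\theta^*$.
\end{itemize}
\end{theorem}

{\it Proof:} See Appendix C.

\section{Adaptive input design}\label{sec:aid}

The rules in this section solve a design problem at $\beta$. Ties are broken by a Borel selection, for instance lexicographically. Where the prescription fails, the rule returns zero input and zero gain. No knowledge of $\beta^*$ is used.

\subsection{Finitely parametrized spectra}

The design problems of \cite{HHG,JH} have the form
\begin{equation}\label{sdp}
\min_{r,\gamma}\ \gamma_1\quad\text{subject to}\quad\mathcal M(r,\gamma,\beta)\ge0 .
\end{equation}
The matrix $\mathcal M$ is affine in $(r,\gamma)$, with coefficients continuous in $\beta$. The vector $r$ holds the coefficients of a spectral density in a fixed finite rational basis, and the constraint includes its nonnegativity. Spectral factorization gives a generator \eqref{gen} without lines.

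\begin{theorem}\label{thm:sdp}
Let Assumptions \ref{as:stable}--\ref{as:id} hold and let $J(\theta)=\theta$. Suppose that at $\beta=\beta^*$ problem \eqref{sdp} is strictly feasible, and that its solutions form a nonempty bounded set and share the same $r$. Suppose that this $r$ gives a nonzero spectrum $\mu^*$ with power below the limit of the generator. Let $\mu_\beta$ solve \eqref{sdp} and let $K_\beta=R(\beta,\mu_\beta)^{-1}$.

Then the estimate $\theta_n=J_n$ satisfies $\theta_n-\theta^*=O_M(n^{-1/2})$, converges a.s., and
\[
\sqrt n\,(\theta_n-\theta^*)\to\mathcal N\big(0,\sigma^{*2}R(\beta^*,\mu^*)^{-1}\big)\quad\text{in law}.
\]
The sample covariances in Theorem~\ref{thm:conv}(b) converge a.s.\ to their values under $\mu^*$.
\end{theorem}

{\it Proof:} See Appendix D.

\begin{remark}
With a sufficiently large power limit, these hypotheses follow from those of \cite[Theorem 5.1]{HHG}. Assumptions 4, 6 and 7 of that paper (joint stability, a unique stationary point, and the differential equation) are not needed, nor are sub-Gaussian tails. Its statement about the auxiliary Hessian recursion has no counterpart here, because Algorithm~\ref{alg} has no such recursion.
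\end{remark}

\subsection{All spectra of given power}

We now let the oracle solve
\begin{equation}\label{primal}
V(\beta)=\min\big\{\sigma^2\tr(LR^+L^T):\ \mu([0,\pi])\le1,\ \operatorname{range}L^T\subseteq\operatorname{range}R\big\},
\end{equation}
where $R=R(\beta,\mu)$ and $\mu$ is an arbitrary spectrum. The dual problem is
\begin{equation}\label{dual}
\max_K\ \Big\{2\tr(KL^T)-\max_\omega|K\Gamma_u|^2-\sigma^2\int|K\Gamma_e|^2\dd\mu_w\Big\}.
\end{equation}

\begin{theorem}\label{thm:opt}
Let Assumptions \ref{as:stable}--\ref{as:id} hold. Wherever $L$ exists and $R(\beta,\mu_w)>0$, problem \eqref{primal} has a solution $\mu_\beta$ with at most $p(p+1)/2+1$ lines, and \eqref{dual} has a solution $K_\beta$. With any such rule, Algorithm~\ref{alg} satisfies $\EE u_t^2\le1$ for all $t$, and
\begin{gather}
J_n-J^*=O_M(n^{-1/2}),\qquad \sqrt n\,(J_n-J^*)\to\mathcal N(0,P^*)\ \text{in law},\nonumber\\
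n\,\EE|J_n-J^*|^2=V(\beta^*)+O(n^{-1/3}).\label{upper}
\end{gather}
The matrix $P^*$ is the same for all optimal spectra. For a fixed noise law, \eqref{upper} is locally uniform in $\theta^*$.
\end{theorem}

{\it Proof:} See Appendix E.

\subsection{A lower bound for singular experiments}

Consider a Box--Jenkins model ($p_a=0$) with Gaussian noise, and a scalar $J$ that depends only on $B$ and $F$. We hold $H^*$ and $\sigma^*$ fixed, and let $\theta$ stand for the coefficients of $B$ and $F$. Put $g=G/(\sigma^*H^*)$. By Appendix E, the value of \eqref{dual} is $V/\sigma^2$. The entries of $K$ that belong to the noise model are zero at the optimum, and the substitution $h=\sigma^{*2}K^T$ gives
\begin{equation}\label{dualh}
V(\theta)=\max_h\ \big\{2\partial_hJ-\max_\omega|\partial_hg|^2\big\}.
\end{equation}
By scaling, each maximizer satisfies $\partial_hJ=\max_\omega|\partial_hg|^2=V$. Optimal spectra are concentrated on the frequencies where $|\partial_hg|^2=V$.

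\begin{assumption}\label{as:sing}
Near $\theta^*$, the function $J$ is $C^3$ and $V>0$. There are $C^3$ vector fields $h$ and $v$ near $\theta^*$, with $h(\theta)$ a maximizer in \eqref{dualh}, such that
\begin{itemize}
\item[(a)] $|\partial_vg|^2\le V-|\partial_hg|^2$ for all $\omega$ and all $\theta$ near $\theta^*$;
\item[(b)] at $\theta^*$, every optimal spectrum $\mu$ satisfies $\partial_v^2J\ne\int\re\big(\overline{\partial_hg}\;\partial_v^2g\big)\dd\mu$.
\end{itemize}
\end{assumption}

Condition (a) says that information about the direction $v$ is available only away from the optimal frequencies. In particular, the optimal experiment is singular. Condition (b) says that $J$ has a curvature in that direction which the optimal experiment does not account for.

Let $\cU$ be a set of parameters. A \emph{scheme} of length $n$ chooses each $u_t$ as a measurable function of $y_1,\dots,y_t$ and an independent random seed. It satisfies $\EE_\theta\sum_{t\le n}u_t^2\le n$ for all $\theta\in\cU$, and returns an estimate $\hat J$. It may depend on $n$, $\cU$, $H^*$ and $\sigma^*$, and its memory is unlimited. Define
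\[
\mathcal R_n(\cU)=\inf_{\text{schemes}}\ \sup_{\theta\in\cU}\ \big[n\,\EE_\theta(\hat J-J(\theta))^2-V(\theta)\big].
\]

\begin{theorem}\label{thm:lower}
In this Gaussian Box--Jenkins setting, let Assumptions \ref{as:stable}--\ref{as:id} and \ref{as:sing} hold. For every sufficiently small open ball $\cU$ centered at $\theta^*$ there are $c_1,c_2>0$ such that, for all large $n$,
\[
c_1n^{-1/3}\le\mathcal R_n(\cU)\le c_2n^{-1/3}.
\]
Algorithm~\ref{alg}, with the rule of Theorem~\ref{thm:opt}, achieves the upper bound.
\end{theorem}

{\it Proof:} See Appendix F.

\begin{remark}
The loss is equivalent to order $n^{2/3}$ samples. The proof measures by a number $\overline W$ the part of the energy budget that is not spent at the optimal frequencies. It shows that the excess of any scheme is at least
\begin{equation}\label{trade}
\frac{\overline W}{n}+\frac{c\,n}{n+\overline W^2}-\frac{c'}{n},
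\end{equation}
with $c,c'>0$. So even first-order optimality, uniformly on $\cU$, requires $\overline W/\sqrt n\to\infty$.
\end{remark}

\begin{remark}
Condition (b) cannot be dropped. Take $G=B$ with $p_b\ge2$, $H=1$, and the static gain $J=B(1)$. Then $V=\sigma^{*2}$, and (a) holds with $\partial_hg=\sigma^*(q^{-1}+q^{-2})/2$ and $\partial_vg=\sigma^*(q^{-1}-q^{-2})/2$. Applying $u_t=1$ and averaging $y_t$ over $p_b<t\le n$ gives an excess of only $O(1/n)$.
\end{remark}

\section{Illustration: peak gain estimation}\label{sec:peak}

Consider the output error model $y_t=(B/F)u_t+e_t$ and the induced $\ell_2$-gain $J(\theta)=\max_\omega|G|$.

\begin{corollary}\label{cor:peak}
Let Assumptions \ref{as:stable}--\ref{as:id} hold with Gaussian noise and $p_b+p_f\ge4$. Suppose that $|G^*|$ has a unique maximizer $\omega^*$ on $[0,\pi]$, that $0<\omega^*<\pi$, and that its second derivative there is negative. Then $V=\sigma^{*2}$ near $\theta^*$, the only optimal spectrum at $\theta^*$ is $\delta_{\omega^*}$, and Assumption~\ref{as:sing} holds. Hence, for every sufficiently small ball $\cU$ centered at $\theta^*$ and all large $n$,
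\[
\frac{\sigma^{*2}}{n}+\frac{c_1}{n^{4/3}}\le\inf_{\text{schemes}}\ \sup_{\theta\in\cU}\EE_\theta(\hat J-J(\theta))^2\le\frac{\sigma^{*2}}{n}+\frac{c_2}{n^{4/3}} .
\]
\end{corollary}

{\it Proof:} See Appendix G.

An example is $G^*=q^{-1}-q^{-3}$ in a model with four impulse response coefficients. No spectrum with a density is optimal in this problem. Algorithm~\ref{alg} is therefore asymptotically more accurate than an oracle of the same power that is restricted to the spectra of \eqref{sdp}.

\section{Conclusion}\label{sec:concl}

For stable, inversely stable and identifiable systems, a recursion of fixed dimension attains the accuracy of the optimal open-loop experiment, even when that experiment is singular. The remainder is $O(n^{-1/3})$, and this order is exact for the singular problems of Theorem~\ref{thm:lower}. We have not determined the best constant, and we do not claim that the rate is optimal for nonsingular designs.

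\section*{Appendix A. Proof of Lemma \ref{lem:pilot}}

{\it Identifiability.} Let $\theta\in\RR^p$ give $G=G^*$ and $H=H^*$, that is,
\[
\frac{\sB}{\sA\sF}=\frac{\sB^*}{\sA^*\sF^*},\qquad\frac{\sC}{\sA\sD}=\frac{\sC^*}{\sA^*\sD^*}.
\]
We claim that $\sA=\sA^*$, and may assume $p_a\ge1$. If $p_d\ge1$, the first starred fraction is in lowest terms, so $\sA\sF=\sA^*\sF^*$. If $p_f\ge1$, likewise $\sA\sD=\sA^*\sD^*$. This proves the claim if exactly one of $p_d,p_f$ is positive. If both are, $\sA$ divides $\gcd(\sA^*\sF^*,\sA^*\sD^*)=\sA^*$. If neither is, $\sA^*$ divides $\sA\sB^*$ and $\sA\sC^*$, hence $\sA$. Coprimeness of $(\sB^*,\sF^*)$ and $(\sC^*,\sD^*)$ now gives $\theta=\theta^*$.

Let a dot denote a directional derivative at the true parameter, and suppose $\dot G=\dot H=0$. Then $\sA^*$ divides $\dot\sA\sB^*\sF^*$ and $\dot\sA\sC^*\sD^*$. By Assumption~\ref{as:id}, $\sA^*$, $\sB^*\sF^*$ and $\sC^*\sD^*$ have no common zero. Since $\deg\dot\sA<p_a$, we get $\dot\sA=0$. Then $\dot\sB\sF^*=\sB^*\dot\sF$ forces $\dot\sF=\dot\sB=0$, and similarly $\dot\sD=\dot\sC=0$. So $\dot\theta=0$. This also proves the last statement of the lemma, because $\dot\theta^TR\dot\theta=0$ implies $\dot G=\dot H=0$ for such $\mu$.

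{\it Moment equations.} Write $\kappa=(\kappa'_1,\dots,\kappa'_p,\kappa''_0,\dots,\kappa''_{3p})$. Let the vector $\rho(\beta,\kappa)$ consist of the coefficients of $z^{-1},\dots,z^{-p}$ in $AF\sum_j\kappa'_jz^{-j}-B$, and of the Fourier coefficients of index $0,\dots,2p$ of
\[
|AFD|^2\sum_{|j|\le3p}\kappa''_{|j|}e^{ij\omega}-|BD|^2-\sigma^2|CF|^2 .
\]
This is a polynomial map. At $\kappa=\kappa^*$, its entries are the same coefficients of
\[
E_1=AFG^*-B,\qquad E_2=|AFD|^2\big(|G^*|^2+\sigma^{*2}|H^*|^2\big)-|BD|^2-\sigma^2|CF|^2 .
\]
In particular, $\rho(\beta^*,\kappa^*)=0$.

Suppose that $\rho(\beta,\kappa^*)=0$. The function $A^*F^*E_1$ is a polynomial in $z^{-1}$ of degree at most $p$ without constant term, so $E_1=0$. The function $|A^*F^*D^*|^2E_2$ is an even trigonometric polynomial of degree at most $2p$. It is therefore orthogonal to $E_2$, so $E_2=0$. Consequently $G=G^*$ and
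\[
\sigma^2|CA^*D^*|^2=\sigma^{*2}|C^*AD|^2 .
\]
If $\beta$ is in the closure of $\Theta\times(0,\infty)$, both polynomials have constant term one and no zeros outside the closed unit disc. Uniqueness of spectral factors gives $H=H^*$ and $\sigma^2=\sigma^{*2}$. Thus $\beta=\beta^*$.

The same degree argument shows that $\dot\rho=0$ implies $\dot E_1=\dot E_2=0$. Then $\dot G=0$, and $\re(\dot H/H^*)$ equals the constant $-\dot\sigma/\sigma^*$ on the unit circle. As $\dot H/H^*$ is stable and strictly causal, $\dot H=0$ and $\dot\sigma=0$. So $\partial\rho/\partial\beta$ is injective at $(\beta^*,\kappa^*)$.

These two facts give $|\beta-\beta^*|\lesssim|\rho(\beta,\kappa^*)|$ on bounded subsets of $\Theta\times(0,\infty)$. The constant is locally uniform in the true parameter. Indeed, $\kappa^*$ depends continuously on it, so the derivative stays close to a fixed injective matrix on a small ball, and $|\rho|$ stays bounded away from zero outside the ball. With $\eta=|\kappa-\kappa^*|\le1$ we obtain, on bounded sets,
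\begin{equation}\label{twosided}
|\beta-\beta^*|\lesssim|\rho(\beta,\kappa)|+\eta,\qquad|\rho(\beta,\kappa)|\lesssim|\beta-\beta^*|+\eta .
\end{equation}

{\it The search.} Call $\beta\in\Theta\times(0,\infty)$ admissible if all its coordinates are at most $2^p(2+|\kappa_0''|)$ in modulus. Stability is decided by the Schur--Cohn test. Put $\tau=m^{-1/(2p+2)}$. Round 1 minimizes $|\rho(\cdot,\kappa)|$ over the point $(0,1)$ and the admissible points of $\tau\mathbb Z^{p+1}$. Round $j=2,\dots,p+1$ minimizes it over the previous winner and the admissible points of $\tau^j\mathbb Z^{p+1}$ within distance $\tau^{j-3/2}$ of that winner. Ties are broken lexicographically, and $\Pi_m(\kappa)$ is the last winner. For bounded $\kappa$, each round scans $O(m^{3/4})$ points.

Since $|\Pi_m(\kappa)|\lesssim1+\eta$, it suffices to prove \eqref{pilot} for $\eta\le1$ and large $m$. The coefficients of $A^*,C^*,D^*,F^*$ are at most $2^p$ in modulus. Those of $B^*=A^*F^*G^*$ are at most $2^p(\kappa_0''^*)^{1/2}$, and $\sigma^{*2}\le\kappa_0''^*$. So a fixed neighborhood of $\beta^*$ is admissible.

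Let $\delta_j$ be the distance from the winner of round $j$ to $\beta^*$. By \eqref{twosided}, $\delta_j\lesssim\eta+|\beta-\beta^*|$ for every competitor $\beta$ in that round. We show that $\delta_j\lesssim\eta+\tau^j$. This is clear for $j=1$. For $j\ge2$ and $\eta\ge\tau^{j-1}$, use the previous winner as competitor. If $\eta<\tau^{j-1}$, then $\delta_{j-1}\lesssim\tau^{j-1}$, so for large $m$ the lattice point nearest to $\beta^*$ competes. Since $\tau^{p+1}=m^{-1/2}$, \eqref{pilot} follows.

\section*{Appendix B. Proof of Theorem \ref{thm:conv}}

We use the following consequence of Burkholder's inequality \cite[Theorem 2.10]{HH}: a sum of $N$ martingale differences that are $O_M(1)$ is $O_M(N^{1/2})$.

{\it Sample covariances.} Fix a generator \eqref{gen} whose lines are distinct points of the grid of epoch $k$. Let $u^\circ$ be its output when it runs from the infinite past. Let $e^\circ$ be an independent two-sided noise as in Assumption~\ref{as:noise}. For $x=f_1(q)u^\circ+f_2(q)e^\circ$, let $[x]$ be the sum of the $\ell_1$-norms of the two impulse responses. For every interval $T$ of at most $N_k$ times,
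\begin{equation}\label{cov}
\sum_{t\in T}\big(x_tx_t'-\EE x_tx_t'\big)=O_M\big([x][x']N_k^{1/2}\big),
\end{equation}
uniformly in the generator. If there are no lines, $N_k$ may be replaced by $|T|$.

By Minkowski's inequality, it is enough to prove this for a product of two arbitrarily delayed sources, each being $e^\circ$, $s$ or one sinusoid. If one factor is $e^\circ$ or $s$, the centered products are martingale differences, conditionally on the other sources. If both are sinusoids, the centered product is a sum of at most two sinusoids with frequencies at distance at least $\pi/Q_k$ from $2\pi\mathbb Z$. Its partial sums are then $O(Q_k)$. This proves \eqref{cov}.

{\it The pilot estimate.} The input is bounded, so $y_t=O_M(1)$. Let $\kappa_k^0$ be the average of $Y_t$ over $I_k$ that results when all inputs and noises before time $N_k$ are replaced by zero. Their influence decays exponentially, so
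\begin{equation}\label{split}
\kappa_k=\kappa_k^0+\tilde\kappa_k+m_k^{-1/2}U_k,\qquad\tilde\kappa_k=O_M(m_k^{-1}).
\end{equation}
In the same way, $\kappa_k^0$ differs by $O_M(m_k^{-1})$ from an average in steady state. Thus \eqref{cov} gives $\kappa_k^0-\kappa^*=O_M(m_k^{-1/2})$. By \eqref{pilot},
\[
\Delta_k:=|\beta_k-\beta^*|=O_M(N_k^{-1/3}),
\]
and $\beta_k\to\beta^*$ a.s.

Take a small closed ball around $\beta^*$ on which Assumption~\ref{as:rule} holds and $J$ is $C^2$. By Cauchy's estimates, the impulse responses of $G$, $H^{\pm1}$ and their derivatives decay exponentially, uniformly on the ball. For $k$ at least some $k_0$, the safeguard is inactive when $\beta_k$ is in the ball. Let $\cE_k$ be the event that $k\ge k_0$ and $\beta_k$ is in the ball. Then $\PP(\cE_k^c)=O(N_k^{-j})$ for every $j$.

Whenever the safeguard is inactive, the filters in \eqref{pe} have $\ell_1$-norms bounded by a fixed power of $N_k$. So $\chi_t=O_M(N_k^c)$ for a fixed $c$, and H\"older's inequality gives
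\begin{equation}\label{bad}
\sum_k1_{\cE_k^c}\sum_{t\in T_k}|\chi_t-J^*|=O_M(1).
\end{equation}

{\it One epoch.} Let $t_k$ be the first time in $T_k$. Let $\EE_k$ be the expectation conditional on everything up to the computation of $\beta_k$. Replace the signs and noises before $t_k$ by independent ones that extend to the infinite past, and run the generator $\mu_k$ and all filters from there. Mark the resulting signals by a circle. On $\cE_k$, they differ from the actual ones by $O_M(\lambda^{t-t_k})$ for $t\in T_k$, with a fixed $\lambda<1$.

With all filters evaluated at $\vartheta_k$, put
\[
\zeta=\Gamma_uu^\circ+\Gamma_ee^\circ,\qquad d=H^{-1}(G^*-G)u^\circ+H^{-1}(H^*-H)e^\circ .
\]
Then $\varepsilon^\circ=e^\circ+d$ and $\psi^\circ=\zeta+\Gamma_ed$. On $\cE_k$, Taylor's formula gives
\[
[d]\lesssim\Delta_k,\qquad[d-\zeta^T(\theta^*-\vartheta_k)]\lesssim\Delta_k^2 .
\]
Accounting for the error in $\sigma_k^2$ and the rounding of the lines,
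\[
\EE_k\zeta_t\zeta_t^T=R(\beta_k,\mu_{\beta_k})+O(\Delta_k+N_k^{-1/2}).
\]
Define $b_k(\beta_k)=1_{\cE_k}\big(J(\vartheta_k)-J^*+K_k\EE_k\psi_t^\circ d_t\big)$. Here $b_k$ is a deterministic Borel function that does not depend on $t$. By Assumption~\ref{as:rule}, the first-order terms cancel, and
\begin{equation}\label{bias}
|b_k(\beta)|\lesssim|\beta-\beta^*|^2+N_k^{-1}\qquad\text{for all }\beta .
\end{equation}

Let $T=T_k\cap[1,n]$ and $\nu_{k,n}=|T|$. Apply \eqref{cov} conditionally, and note that $\Delta_kN_k^{1/2}=O_M(N_k^{1/6})$. On $\cE_k$ this gives
\begin{align}
\sum_{t\in T}(\chi_t-J^*)&=\sum_{t\in T}K_k\psi_te_t+\nu_{k,n}b_k(\beta_k)+O_M(N_k^{1/6}),\label{epoch}\\
\sigma^{*2}\sum_{t\in T}K_k\psi_t\psi_t^TK_k^T&=\nu_{k,n}P(\beta_k)+O_M(N_k^{2/3}).\label{qv}
\end{align}

{\it Summation.} Put
\[
M_n=\sum_k1_{\cE_k}\sum_{t\in T_k,\,t\le n}K_k\psi_te_t,\qquad X_n=\sum_k\nu_{k,n}b_k(\beta_k).
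\]
The coefficient of $e_t$ is $O_M(1)$ and depends only on earlier noises and the experimenter's random variables. So $M_n$ is a martingale and $M_n=O_M(n^{1/2})$. From \eqref{bad}--\eqref{epoch},
\begin{equation}\label{decomp}
\nu_n(J_n-J^*)=M_n+X_n+O_M(n^{1/6}),\qquad X_n=O_M(n^{1/3}).
\end{equation}
This proves (a).

For (b), let $\Lambda(\mu)$ be the steady-state covariance of $x_t$ and $x'_t$ under $\mu$. It is weakly continuous in $\mu$. The same comparison and \eqref{cov} give
\[
\sum_{t\le n}x_tx_t'=\sum_k\nu_{k,n}\Lambda(\mu_k)+O_M(n^{2/3}).
\]
Since $\mu_k\to\mu_{\beta^*}$ weakly a.s.\ and $\nu_n/n\to1$, (b) follows.

\section*{Appendix C. Proof of Theorem \ref{thm:acc}}

By \eqref{qv}, the predictable quadratic variation of $M_n$ is
\begin{equation}\label{bracket}
\langle M\rangle_n=\sum_k\nu_{k,n}1_{\cE_k}P(\beta_k)+O_M(n^{2/3}).
\end{equation}
In case (a), $\langle M\rangle_n/n\to P^*$ a.s. For a martingale whose increments have bounded fourth moments, this implies $M_n/\sqrt n\to\mathcal N(0,P^*)$ in law \cite[Corollary 3.1]{HH}. Now use \eqref{decomp}. The moments converge by Theorem~\ref{thm:conv}(a).

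In case (b), $\EE[1_{\cE_k}\tr P(\beta_k)]=\tr P^*+O(N_k^{-1/3})$. Hence \eqref{decomp}, \eqref{bracket} and the Cauchy--Schwarz inequality give
\begin{equation}\label{mse}
\nu_n^2\,\EE|J_n-J^*|^2=\nu_n\tr P^*+2\,\EE M_n^TX_n+O(n^{2/3}).
\end{equation}
For the cross term, that inequality would give only $O(n^{5/6})$, so we use the dither.

Fix $k$ with $\nu_{k,n}>0$, and write $m=m_k$. The increments of $M_n$ in epochs $k$ and later are orthogonal to $b_k(\beta_k)$. It remains to treat $M'=M_{N_k-1}$. Let $f=b_k\circ\Pi_m$. By \eqref{pilot} and \eqref{bias}, $|f(\kappa)|\lesssim|\kappa-\kappa^*|^2+m^{-1}$. Put $\bar f(\kappa)=\EE f(\kappa+m^{-1/2}U_k)$. Translating a cube of side $2m^{-1/2}$ by $\tilde\kappa$ changes a fraction $O(m^{1/2}|\tilde\kappa|)$ of its volume. Therefore
\[
|\bar f(\kappa+\tilde\kappa)-\bar f(\kappa)|\lesssim m^{1/2}|\tilde\kappa|\,\big(|\kappa-\kappa^*|^2+|\tilde\kappa|^2+m^{-1}\big).
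\]
In \eqref{split}, $U_k$ is independent of $(M',\kappa_k^0,\tilde\kappa_k)$. Also $\kappa_k^0$ is independent of $M'$, which has mean zero. Thus
\[
\EE M'^Tb_k(\beta_k)=\EE M'^T\big[\bar f(\kappa_k^0+\tilde\kappa_k)-\bar f(\kappa_k^0)\big]=O(N_k^{1/2}m^{-3/2})=O(N_k^{-1/2}).
\]
Multiplying by $\nu_{k,n}\le N_k$ and summing gives $\EE M_n^TX_n=O(n^{1/2})$. Now (b) follows from \eqref{mse} and $\nu_n=n-O(n^{2/3})$.

The true system enters the constants only through \eqref{pilot}, the moments of the noise, and the bounds on the filters, $J$, $K_\beta$ and $\tr P$ on a ball. These can be chosen uniformly for nearby true parameters.

\section*{Appendix D. Proof of Theorem \ref{thm:sdp}}

Write $x=(r,\gamma)$, let $\mathcal S$ be the compact solution set at $\beta^*$, and fix $x^*\in\mathcal S$. There are strictly feasible points arbitrarily close to $x^*$, and each stays feasible for $\beta$ near $\beta^*$. So there are feasible points $x_\beta\to x^*$ as $\beta\to\beta^*$.

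Fix $\epsilon>0$. Suppose that, along a sequence $\beta\to\beta^*$, some feasible point at distance at least $\epsilon$ from $\mathcal S$ costs no more than $x_\beta$. The segment joining it to $x_\beta$ contains such a point at distance exactly $\epsilon$. A limit of these points solves the problem at $\beta^*$ and is not in $\mathcal S$, a contradiction. Hence solutions exist for $\beta$ near $\beta^*$, and they approach $\mathcal S$.

It follows that $\mu_\beta\to\mu^*$, and the power limit is respected near $\beta^*$. A nonzero rational density is positive almost everywhere, so $R(\beta^*,\mu^*)>0$ by Lemma~\ref{lem:pilot}. Thus $K_\beta$ and $P(\beta)$ are well defined near $\beta^*$ and continuous at $\beta^*$. Theorems \ref{thm:conv} and \ref{thm:acc}(a) apply.

\section*{Appendix E. Proof of Theorem \ref{thm:opt}}

Let $\Psi(K,\mu)=2\tr(KL^T)-\tr(KR(\beta,\mu)K^T)$. Its supremum over $K$ is $\tr(LR^+L^T)$ if the range condition in \eqref{primal} holds, and $+\infty$ otherwise. Its minimum over spectra of power at most one is the objective in \eqref{dual}.

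We use the minimax theorem \cite{Si}: for a continuous concave--convex function on a product of convex sets, with the minimizing set compact, $\min\sup=\sup\min$. The set of spectra is convex and weakly compact. So \eqref{primal} has a solution, and the value of \eqref{dual} is $V/\sigma^2$. By Carath\'eodory's theorem, $\int\re(\Gamma_u\bar\Gamma_u^T)\dd\mu$ is reproduced by $p(p+1)/2+1$ lines of the same total power.

The dual objective vanishes at $K=0$ and is at most $\Psi(K,\mu_w)$. Since $R(\beta,\mu_w)>0$, maximizers exist. By Lemma~\ref{lem:pilot}, they lie in a fixed compact set for $\beta$ near $\beta^*$. On that set the objective is uniformly Lipschitz in $\beta$, so $V$ is Lipschitz near $\beta^*$.

Any primal solution $\mu$ and any dual solution $K$ form a saddle point of $\Psi$. Optimality in $\mu$ gives $\int|K\Gamma_u|^2\dd\mu=\max_\omega|K\Gamma_u|^2$. Optimality in $K$ gives $KR(\beta,\mu)=L$, so Assumption~\ref{as:rule} holds. Moreover,
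\[
\sigma^2LR(\beta,\mu)^+L^T=\sigma^2KL^T .
\]
The left side does not involve $K$ and the right side does not involve $\mu$. So $P(\beta)$ depends on neither choice, and $\tr P=V$. As $\beta\to\beta^*$, every limit point of $K_\beta$ solves \eqref{dual} at $\beta^*$. Hence $P(\beta)=\sigma^2K_\beta L^T\to P^*$.

Theorems \ref{thm:conv}(a) and \ref{thm:acc} now apply. Finally, $u_t^2=1$ during probing, and $\EE_ku_t^2=\mu_k([0,\pi])\le1$ on $T_k$.

\section*{Appendix F. Proof of Theorem \ref{thm:lower}}

The upper bound is Theorem~\ref{thm:opt}. For the lower bound write $a=\partial_hg$. No constant below depends on the scheme.

{\it Step 1: choice of a curve.} At $\theta^*$, let $\Omega=\{\omega:|a|^2=V\}$. A probability measure $\mu$ on $\Omega$ with $\int\re(\bar a\nabla g)\dd\mu=\nabla J$ satisfies $KR=L$ for $K=h^T/\sigma^{*2}$. Its criterion value is $\partial_hJ=V$, so it is optimal. By Assumption~\ref{as:sing}(b), the point $(\partial_v^2J,\nabla J)$ therefore lies outside the compact convex hull of
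\[
\big\{\big(\re(\bar a\,\partial_v^2g),\ \re(\bar a\nabla g)\big):\ \omega\in\Omega\big\}.
\]
Strict separation gives numbers $\alpha,\alpha'$ and a vector $w$ with
\[
\re\big(\bar a\,(\alpha\partial_v^2g+\partial_wg)\big)<\alpha'<\alpha\partial_v^2J+\partial_wJ\qquad\text{on }\Omega .
\]
After a small perturbation, $\alpha\ne0$. Subtracting $(\alpha'/V)h(\theta^*)$ from $w$ makes $\alpha'=0$. Divide by $\alpha$ and rename $w/\alpha$ as $w$. If $\alpha<0$, also replace $(J,h)$ by $(-J,-h)$, which leaves the estimation problem unchanged.

With $\cD=\partial_v^2+\partial_w$, we now have $\cD J>0$ at $\theta^*$, and $\re(\bar a\,\cD g)<0$ on $\Omega$. The latter inequality persists near $\{\theta^*\}\times\Omega$. For frequencies away from $\Omega$, $V-|a|^2$ is bounded away from zero. So there is $c_0>0$ such that, on a small ball $\cU$ and for all $\omega$,
\begin{equation}\label{curv}
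\cD J\ge2c_0,\qquad\re(\bar a\,\cD g)\lesssim V-|a|^2 .
\end{equation}

{\it Step 2: the information given up.} Fix a scheme. Observing $y$ is equivalent to observing $\tilde y=y/(\sigma^*H^*)=g(\theta)u+e$, where $e$ now denotes standard Gaussian noise. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the times $1,\dots,n$. Given the seed, the density $p_\theta$ of $\tilde y$ is proportional to $\exp(-\frac12\|\tilde y-g(\theta)u\|^2)$. The score in the direction $h$ is
\[
S(\theta)=\partial_h\log p_\theta=\langle a(\theta)u,\ \tilde y-g(\theta)u\rangle .
\]
As $a$ is strictly causal, $\EE_\theta S(\theta)=0$ and $\EE_\theta S(\theta)^2=\EE_\theta\|au\|^2$. Define $W(\theta)=nV(\theta)-\EE_\theta\|au\|^2$.

Set $u_t=0$ for $t>n$, and let $\varrho=|\sum_tu_te^{-i\omega t}|^2\mu_w$. Parseval's formula gives
\begin{equation}\label{waste}
W=V\big(n-\EE_\theta\|u\|^2\big)+\EE_\theta\int(V-|a|^2)\dd\varrho+\EE_\theta\sum_{t>n}(au)_t^2 .
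\end{equation}
All three terms are nonnegative, and $W\le nV$. By Assumption~\ref{as:sing}(a),
\begin{equation}\label{weak}
\EE_\theta\|(\partial_vg)u\|^2\le W(\theta).
\end{equation}

{\it Step 3: decomposition of the risk.} Give $\theta$ a prior density $\varphi^2$, with $\varphi$ smooth and compactly supported in $\cU$. Let $\EE$ be the joint expectation, $\overline V=\EE V$ and $\overline W=\EE W$. We may assume $\EE(\hat J-J)^2<\infty$. The function $\tau=\varphi^{-2}\operatorname{div}(\varphi^2h)$ satisfies $\EE\tau^2<\infty$ and $\EE S\tau=0$. Since $(S+\tau)\varphi^2p_\theta=\operatorname{div}(\varphi^2p_\theta h)$, integration by parts in $\theta$ gives
\[
\EE(\hat J-J)(S+\tau)=\EE\,\partial_hJ=\overline V .
\]
Put $Z(\theta)=\hat J-J(\theta)-S(\theta)/n$. Using $\EE S^2=n\overline V-\overline W$, we get $\EE ZS=\overline W/n-\EE Z\tau$. Hence
\begin{align}
n\,\EE(\hat J-J)^2-\overline V&=\frac{\overline W}{n}+n\,\EE Z^2-2\,\EE Z\tau\nonumber\\
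&\ge\frac{\overline W}{n}+\frac n2\,\EE Z^2-\frac2n\,\EE\tau^2 .\label{risk}
\end{align}

{\it Step 4: a second difference.} Choose concentric balls $\cU_1\subset\cU_2\subset\cU$ of different radii, with $\varphi^2$ bounded away from zero on $\cU_2$. For $\theta\in\cU_1$ and small $|s|$ put
\[
\theta_s=\theta+sv(\theta)+\tfrac12s^2w,\qquad f(s)=J(\theta_s)+S(\theta_s)/n .
\]
Under $\PP_\theta$ we have $S(\theta_s)=\langle a(\theta_s)u,\ e+(g(\theta)-g(\theta_s))u\rangle$. With dots for derivatives at $s=0$,
\[
f''(0)=\cD J+\frac1n\Big(\langle\ddot au,e\rangle-2\langle\dot au,(\partial_vg)u\rangle-\langle au,(\cD g)u\rangle\Big).
\]
The first inner product is a martingale sum, with expected modulus $O(\sqrt n)$. The second has expected modulus $O(\sqrt{nW})$ by \eqref{weak}. For the third, Parseval's formula and \eqref{curv} give
\[
\langle au,(\cD g)u\rangle\lesssim\int(V-|a|^2)\dd\varrho+\|u\|\Big(\sum_{t>n}(au)_t^2\Big)^{1/2}.
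\]
By \eqref{waste}, the right side has expectation $O(\sqrt{nW})$. Also $|f'''(s)|\lesssim1+(\|u\|^2+\|e\|^2)/n$. Taylor's formula now gives, for small $\eta>0$,
\begin{equation}\label{second}
f(\eta)+f(-\eta)-2f(0)\ge\eta^2(2c_0-\xi),
\end{equation}
where $\xi\ge0$ and $\EE_\theta\xi\lesssim\eta+n^{-1/2}+(W(\theta)/n)^{1/2}$.

By \eqref{weak}, the Kullback--Leibler divergences satisfy
\begin{equation}\label{kl}
\mathrm{KL}(\PP_\theta\,\|\,\PP_{\theta_{\pm\eta}})=\tfrac12\EE_\theta\|(g(\theta_{\pm\eta})-g(\theta))u\|^2\lesssim\eta^2W(\theta)+\eta^4n .
\end{equation}

{\it Step 5: three points.} Let $\epsilon>0$ be a small constant, and suppose first that $\overline W\le\epsilon n$. Take $\eta=\epsilon(n+\overline W^2)^{-1/4}$. By Markov's inequality, $W(\theta)\lesssim\overline W$ on a set $\cU_1'\subseteq\cU_1$ with at least half the volume of $\cU_1$. On this set, \eqref{kl} is $O(\epsilon^2)$. Pinsker's inequality bounds the total variation distance by $(\mathrm{KL}/2)^{1/2}$.

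Fix $\epsilon$ so small that, for large $n$ and $\theta\in\cU_1'$, both total variation distances are at most $1/8$ and $\PP_\theta(\xi>c_0)\le1/4$. We have $Z(\theta_s)=\hat J-f(s)$, and $\hat J$ cancels in the second difference. So on $\{\xi\le c_0\}$, \eqref{second} forces $|Z(\theta_s)|\ge c_0\eta^2/4$ for some $s\in\{0,\pm\eta\}$. Therefore
\[
\sum_{s\in\{0,\pm\eta\}}\PP_{\theta_s}\big(|Z(\theta_s)|\ge c_0\eta^2/4\big)\ge\frac34-\frac28=\frac12,
\]
and $\sum_s\EE_{\theta_s}Z(\theta_s)^2\ge c_0^2\eta^4/32$.

For large $n$, the maps $\theta\mapsto\theta_{\pm\eta}$ are injective from $\cU_1$ into $\cU_2$, with Jacobian determinant at least $1/2$. Integrating over $\cU_1'$ gives
\[
\EE Z^2\gtrsim\eta^4\gtrsim(n+\overline W^2)^{-1}.
\]
Thus the right side of \eqref{risk} is at least \eqref{trade}. If $\overline W>\epsilon n$, the same holds with a larger $c'$, because then $n/(n+\overline W^2)\le1/(\epsilon^2n)$.

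The first term of \eqref{trade} is at least $n^{-1/3}$ if $\overline W\ge n^{2/3}$. Otherwise the second is at least $\frac c2n^{-1/3}$. The supremum over $\cU$ dominates the prior average, which completes the proof.

\section*{Appendix G. Proof of Corollary \ref{cor:peak}}

By the implicit function theorem, the peak frequency $\omega(\theta)$ and $J$ are smooth near $\theta^*$. For any vector $h$,
\[
\partial_hJ=\re(\bar G\,\partial_hG)/J\ \big|_{\omega(\theta)}\le\sigma^*\max_\omega|\partial_hg| .
\]
So $V\le\sigma^{*2}$ by \eqref{dualh}. Equality is attained by the smooth field $h$ that rescales $B$, with $\partial_hG=\sigma^{*2}G/J$. For this field, locally uniformly in $\theta$,
\begin{equation}\label{slack}
V-|\partial_hg|^2=\sigma^{*2}\big(1-|G|^2/J^2\big)\gtrsim(\omega-\omega(\theta))^2 .
\end{equation}
By Appendix E, an optimal spectrum satisfies $\int|\partial_hg|^2\dd\mu=V$. Hence it equals $\delta_{\omega(\theta)}$.

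The linear map $v\mapsto F^2\partial_vG$ takes $\RR^p$ into the span of $z^{-1},\dots,z^{-p}$. By Appendix A it is injective near $\theta^*$, hence bijective. Since $p\ge4$, for $j\in\{1,2\}$ we can define a smooth field $v$ by
\[
F^2\partial_vG=\epsilon z^{-j}\big(1-2\cos\omega(\theta)\,z^{-1}+z^{-2}\big).
\]
Then $|\partial_vg|\lesssim\epsilon|\omega-\omega(\theta)|$. For small $\epsilon>0$, \eqref{slack} gives Assumption~\ref{as:sing}(a).

Let $\Lambda(s,\omega)=|G(e^{i\omega},\theta^*+sv(\theta^*))|$, and let subscripts denote derivatives at $(0,\omega^*)$. Since $\partial_vG$ vanishes at $\omega^*$,
\[
\Lambda_{ss}=\re(\bar G\,\partial_v^2G)/J=\re\big(\overline{\partial_hg}\;\partial_v^2g\big).
\]
Differentiating the maximum over $\omega$ twice gives $\partial_v^2J=\Lambda_{ss}-\Lambda_{s\omega}^2/\Lambda_{\omega\omega}$. So Assumption~\ref{as:sing}(b) is equivalent to $\Lambda_{s\omega}\ne0$.

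The zero of $\partial_vG$ at $\omega^*$ is simple. Hence $\Lambda_{s\omega}=\re(z_0e^{-ij\omega^*})$ for a number $z_0\ne0$ that does not depend on $j$. As $e^{-i\omega^*}$ is not real, this cannot vanish for both $j=1$ and $j=2$. Choose $j$ accordingly and apply Theorem~\ref{thm:lower}.

\end{document}
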